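# Empirical coordination in the finite blocklength regime: the third-order term

Claude

*Autonomous unpublished manuscript*

**Abstract.** In empirical coordination, a decoder must turn a short message into a sequence that is jointly typical with the source, except with probability $\epsilon$. The optimal rate is known up to $O(\ln n/n)$ for generic target distributions. This paper determines it up to $O(1/n)$ for every target on finite alphabets. The result covers all $\epsilon<1/2$ and all but finitely many $\epsilon\ge 1/2$. The typicality threshold $\delta_n$ may either vanish with $n\delta_n^2\ge\frac14\ln n$, or be a constant no larger than half the smallest positive mass of the target. Unlike in lossless and lossy compression, the coefficient of $\ln n/n$ can vary continuously with $\epsilon$. Achievability rests on a random codebook with a tailored law of compositions, and the converse on a sharp bound for the source probability covered by one codeword.

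## I. Introduction

Empirical coordination asks how much communication agents need for the joint frequencies of their actions to approach a prescribed distribution. Gossner et al. [1] raised the question in repeated games, and Cuff et al. [2] developed its asymptotic theory in networks. For one encoder and one decoder, the limiting rate is the mutual information $I(U;V)$ of the target.

Finite blocklength analysis measures how fast such limits are approached at a fixed error probability. It was carried out by Strassen [3] for lossless compression, by Polyanskiy et al. [4] for channels, and by Ingber and Kochman [5] and Kostina and Verdú [6] for lossy compression. After the terms of order $n$ and $\sqrt n$, the logarithm of the optimal code size contains $-\frac12\ln n$ in lossless compression of a nonuniform source [3]. Tan [7] recently proved that it contains $+\frac12\ln n$ in lossy compression at interior distortion levels. Logarithmic terms that count effective distortion constraints appear in Merhav's refinements of the Shannon lower bound [8].

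Massicot, Cervia and Le Treust [9] brought this analysis to empirical coordination. For thresholds with $\delta_n\to0$ and $n\delta_n^2\to\infty$, they bounded the optimal rate by
$$\mathsf R(n,\epsilon)\le I(U;V)+\sqrt{\frac{\mathsf{Var}(\mathbb E[\imath(U;V)|U])}{n}}\,\Phi^{-1}(1-\epsilon)+o\Big(\frac1{\sqrt n}\Big),\tag{1}$$
where $\imath$ is the information density and $\Phi$ the Gaussian distribution function. They then proved a converse [10] and, in the work closest to this one, the expansion [11, Theorem 1]
$$n\mathsf R(n,\epsilon)=nI_{\delta_n}+\sqrt n\,q+O\big(\ln n+\sqrt n\,e^{-2n\delta_n^2}\big).\tag{2}$$
Here $I_\delta$ is a minimized mutual information and $q$ is a quantile of a maximum of Gaussian variables. Their proof of (2) assumes that the target is generic: for each $u$, the nonzero values of $P(u|v)$ are distinct.

This article identifies the logarithmic term left open by (2) and removes the genericity assumption. Theorem 1 gives the asymptotic expansion and its range of validity. It is deduced from the nonasymptotic bounds of Theorem 2.

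### A. Notation

The target $P=P_{UV}$ is a distribution on a finite set $\mathcal U\times\mathcal V$, with support $\mathcal F$ and smallest positive mass $\pi_P$. Letters of zero marginal probability are discarded, and we leave aside the trivial case $|\mathcal U|=1$. Arrays are indexed by $\mathcal F$, with rows $u$ and columns $v$. Logarithms are natural, and $I(Q)$ is the mutual information of a joint distribution $Q$.

Given $(u^n,v^n)$, let $N(u,v)$ count the occurrences of $(u,v)$. The two sequences are *$\delta$-typical* if $N$ vanishes outside $\mathcal F$ and $|N(u,v)-nP(u,v)|\le n\delta$ on $\mathcal F$. A sequence $(\delta_n)$ follows the *$\delta$-convention* [12] if $\delta_n\to0$ and $n\delta_n^2\to\infty$. Throughout, $0<\delta\le\pi_P/2$.

### B. Formulation of the problem

The source $U^n$ is i.i.d. with law $P_U$. A code maps $U^n$ to a message in a finite set $\mathcal M$, and the message to a word $V^n$. It errs when $(U^n,V^n)$ is not $\delta$-typical.

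**Definition 1.** $\mathsf R(n,\delta,\epsilon)$ is the infimum of $\frac1n\ln|\mathcal M|$ over codes with error probability at most $\epsilon$. Given $(\delta_n)$, set $\mathsf R(n,\epsilon)=\mathsf R(n,\delta_n,\epsilon)$.

The first two terms of the expansion are those of [11], written here for an arbitrary target. Let $Q^*$ attain
$$I_\delta=\min\{I(Q):\ \operatorname{supp}Q\subset\mathcal F,\ Q_U=P_U,\ \|Q-P\|_\infty\le\delta\},$$
and put $\imath_\delta(u,v)=\ln\big(Q^*(u|v)/P(u)\big)$ on $\mathcal F$. This array does not depend on the choice of $Q^*$ (Lemma 1).

Let $\mathcal H=\{z\in\mathbb R^{\mathcal U}:\sum_u z_u=0\}$, and let $\Sigma$ be the set of nonconstant sign patterns $\sigma\in\{-1,1\}^{\mathcal U}$. Each pattern defines a cone $\mathcal O_\sigma=\{z\in\mathcal H:\sigma_uz_u>0\text{ for all }u\}$. Let $\lambda^\sigma_u$ be the upper median of row $u$ of $\imath_\delta$ if $\sigma_u=1$, and its lower median otherwise. In a row of $k$ entries, these are the $(\lfloor k/2\rfloor+1)$-th and the $\lceil k/2\rceil$-th smallest. With $Z\sim\mathcal N(0,\operatorname{diag}P_U-P_UP_U^\top)$, define
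$$\zeta=\max_{\sigma\in\Sigma}\langle\lambda^\sigma,Z\rangle,\qquad q=\inf\{y:\mathbb P[\zeta>y]\le\epsilon\}.$$
When $Z\in\mathcal O_\sigma$, the maximum is attained at $\sigma$.

The third term attaches a cost and a weight to each cone. Set
$$r_\sigma(u,v)=1+\sqrt n\,|\imath_\delta(u,v)-\lambda^\sigma_u|,\qquad r_\sigma(v)=\min_{u:(u,v)\in\mathcal F}r_\sigma(u,v),$$
$$W_\sigma=1+\max_{(u,v),(u',v)\in\mathcal F}\frac{\sqrt n\,|\lambda^\sigma_u-\lambda^\sigma_{u'}|}{r_\sigma(u,v)+r_\sigma(u',v)}.$$
The cost and the weight are
$$J_\sigma=\ln\frac{W_\sigma\prod_{(u,v)\in\mathcal F}r_\sigma(u,v)}{\prod_{v}r_\sigma(v)},\qquad p_\sigma=\mathbb P[Z\in\mathcal O_\sigma\mid\zeta=q].\tag{3}$$
For $q\ne0$ this means $p_\sigma=f_\sigma(q)/f(q)$, where $f_\sigma$ is the continuous density of $\mathbb P[Z\in\mathcal O_\sigma,\ \zeta\in dy]$ on $\mathbb R\setminus\{0\}$ and $f=\sum_\sigma f_\sigma$. For $q=0$ it is an ordinary conditional probability. The proof shows that the denominators are positive wherever they are used.

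**Theorem 1.** *Let $P$ be any target, and let $(\delta_n)$ either follow the $\delta$-convention or be a constant in $(0,\pi_P/2]$. There is a finite set $\mathcal X\subset[1/2,1)$, depending only on $P$ and $\lim\delta_n$, such that for every fixed $\epsilon\in(0,1)\setminus\mathcal X$,*
$$n\mathsf R(n,\epsilon)=nI_{\delta_n}+\sqrt n\,q+\sum_{\sigma\in\Sigma}p_\sigma J_\sigma-\ln\big(1+\sqrt n\,|q|\big)+O\big(1+\sqrt n\,|q|\,e^{-2n\delta_n^2}\big),\tag{4}$$
*where $q$, $p_\sigma$ and $J_\sigma$ are evaluated at $\delta=\delta_n$. The remainder is $O(1)$ if $n\delta_n^2\ge\frac14\ln n$. Moreover, (2) holds for every $\epsilon\in(0,1)$.*

**Remark 1.** The costs often reduce to a count. Call $(u,v)\in\mathcal F$ *tight* for $\sigma$ if $\imath_\delta(u,v)=\lambda^\sigma_u$, and *loose* otherwise. Let $\chi_\sigma=1$ if some column holds two tight pairs with different values of $\imath_\delta$, and $\chi_\sigma=0$ otherwise. Put
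$$j_\sigma=\#\{\text{loose pairs}\}-\#\{\text{columns with no tight pair}\}+\chi_\sigma .$$
For constant $\delta$ and $\epsilon\notin\mathcal X$, Section III turns (4) into
$$n\mathsf R(n,\delta,\epsilon)=nI_\delta+\sqrt n\,q+\frac12\Big(\sum_\sigma p_\sigma j_\sigma-\mathbf 1\{q\neq0\}\Big)\ln n+O(1).\tag{5}$$

**Remark 2.** Theorem 1 contains (1). If some row of $\imath$ is not constant, moving mass $\delta$ within that row gives $I_\delta\le I(U;V)-c\delta$ for small $\delta$. The bound (1) is then loose by order $\delta_n\gg n^{-1/2}$, as found in [10] for generic targets. If all rows are constant, one may take $Q^*=P$, and (1) is an equality.

**Remark 3.** Two cases are left open at third order. The first is $n\delta_n^2<\frac14\ln n$, where the remainder in (4) may exceed the logarithmic terms. The second is $\epsilon\in\mathcal X$, where (4) can fail. Indeed, for a nonuniform source with $V=U$ and constant $\delta$, all $J_\sigma$ vanish, and (4) returns Strassen's $-\frac12\ln n$ for $\epsilon\ne1/2$. At $\epsilon=1/2$ that term persists although $q=0$.

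### C. Two examples

The first target is the one used in [9], which is uniform on $\{(0,0),(0,1),(1,0)\}$. If $\delta_n\to0$ and $n\delta_n^2\ge\frac14\ln n$, then
$$n\mathsf R(n,\epsilon)=nI_{\delta_n}+\sqrt n\,q+\begin{cases}O(1),&\epsilon<1/2,\\ \ln(1/\delta_n)+O(1),&\epsilon>1/2.\end{cases}\tag{6}$$

The second target is
$$P=\frac1{32}\begin{pmatrix}1&3&6&6\\7&5&2&2\end{pmatrix},$$
with constant $\delta\le1/64$. Put $a=\ln\frac{6-32\delta}{2+32\delta}$ and $b=\ln\frac{5-32\delta}{3+32\delta}$, so that $a>b>0$. For every $\epsilon\in(0,1)$, the coefficient of $\ln n$ in (5) is
$$1+\frac12\Big[1+\frac ba\,e^{2q^2(b^{-2}-a^{-2})}\Big]^{-1}.\tag{7}$$
It increases strictly from $1$ to $1+\frac{a}{2(a+b)}$ as $\epsilon$ runs through $(0,1)$. Both examples are worked out in Section III.

## II. Proof of Theorem 1

### A. Further notation

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $P$, except in the deduction of Theorem 1, where they may also depend on $\epsilon$ and $(\delta_n)$. Since $Q^*\ge\pi_P/2$ on $\mathcal F$, we have $|\imath_\delta|\le C$. Lemmas 1–4 and 6 are proved in the Appendix.

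For an array of counts $N$, define its deviation and the row and column sums of that deviation:
$$\Delta=N-nQ^*,\qquad X_u=\sum_v\Delta(u,v),\qquad Y_v=\sum_u\Delta(u,v).$$
Thus $X\in\mathcal H$ is the vector of letter counts of $u^n$ minus $nP_U$. We use $X$ in this sense for every $u^n$.

The next lemma extends the description of the minimizer in [11, Section IV-B] to targets with ties.

**Lemma 1.** *The array $\imath_\delta$ is the same for all minimizers $Q^*$. For every $\sigma\in\Sigma$, loose pairs satisfy $Q^*(u,v)=P(u,v)-\delta\operatorname{sgn}(\imath_\delta(u,v)-\lambda_u^\sigma)$. In every row $u$,*
$$\sum_{v:\,(u,v)\text{ tight}}\big(\delta-\sigma_u(Q^*(u,v)-P(u,v))\big)\ge\delta.\tag{8}$$

Write $g_\sigma(u,v)=|\imath_\delta(u,v)-\lambda^\sigma_u|$. For typical counts, Lemma 1 gives $(\imath_\delta-\lambda^\sigma_u)\Delta=g_\sigma|\Delta|$ at every pair. Hence
$$\sum_{\mathcal F}N\,\imath_\delta=nI_\delta+\langle\lambda^\sigma,X\rangle+\sum_{\mathcal F}g_\sigma|\Delta|.\tag{9}$$

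We use two standard estimates. If $B$ is multinomial with $k$ trials and $l\le|\mathcal U|$ outcomes, each of probability at least $\pi_P/2$, then
$$\mathbb P[B=x]\le Ck^{-(l-1)/2}\exp\big(-c|x-\mathbb EB|^2/k\big).\tag{10}$$
When all $x_i\ge k\pi_P/4$, this follows from Stirling's formula and Pinsker's inequality. Otherwise the divergence $D$ in the method-of-types bound $e^{-kD}$ is bounded below, and half of it absorbs the polynomial factor.

The second estimate is the Berry–Esseen theorem for convex sets [13, Theorem 1.1]. Take $n$ i.i.d. centered vectors in $\mathbb R^d$ with identity covariance and third absolute moment $\beta_3$. On every measurable convex set, the law of their normalized sum is within $C_d\beta_3/\sqrt n$ of the standard Gaussian law. After a linear change of variables on $\mathcal H$, this gives, for all such sets $A$,
$$\big|\mathbb P[X\in A]-\mathbb P[\sqrt nZ\in A]\big|\le C/\sqrt n.\tag{11}$$

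### B. Proof of Theorem 1

The nonasymptotic bounds allow a separate level in each cone. For $\mathbf y=(y_\sigma)\in\mathbb R^\Sigma$, put
$$F(\mathbf y)=\sum_\sigma\mathbb P[Z\in\mathcal O_\sigma,\ \sqrt n\,\zeta>y_\sigma],\qquad S(\mathbf y)=1+\min_\sigma|y_\sigma|.$$

**Theorem 2.** *There are $C,\alpha>0$, depending only on $P$, such that the following hold for all $n\ge1$, $\delta\in(0,\pi_P/2]$, $\epsilon\in(0,1)$, $\mathbf y\in\mathbb R^\Sigma$ and $t\ge0$.*

*(a) If $F(\mathbf y)-C(e^{-t}+n^{-1/2})>\epsilon$, then*
$$n\mathsf R(n,\delta,\epsilon)\ge nI_\delta+\min_\sigma(y_\sigma+J_\sigma)-t.$$

*(b) If $F(\mathbf y)+C\big(e^{-\alpha t}/S(\mathbf y)+n^{-1/2}+e^{-2n\delta^2}\big)\le\epsilon$, then*
$$n\mathsf R(n,\delta,\epsilon)\le nI_\delta+\max_\sigma(y_\sigma+J_\sigma)-\ln S(\mathbf y)+t+\ln\frac2{1-\epsilon}.$$

Theorem 2 is proved in Section II-E from the estimates of Sections II-C and II-D. Deducing Theorem 1 amounts to inverting $F$, which takes three lemmas. Let $d_\sigma$ be the standard deviation of $\langle\lambda^\sigma,Z\rangle$, and let $s_\sigma=\sqrt n\,d_\sigma$.

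**Lemma 2.** *Each $f_\sigma$ is continuously differentiable on $\mathbb R\setminus\{0\}$, with $d_\sigma f_\sigma\le1$ and $|f_\sigma'(y)|\le C/y^2$. If $s_\sigma>0$, then $F$ is $(1/s_\sigma)$-Lipschitz in $y_\sigma$.*

**Lemma 3.** *There is a set $\mathcal X$ as described in Theorem 1 with the following property. For $\epsilon\notin\mathcal X$, there is $\eta>0$ such that, for each large $n$, one of the following holds at $\delta=\delta_n$:*

1. *$q\ne0$ and $|q|f(q)\ge\eta$;*
2. *$q=0$ and $\mathbb P[\zeta>0]\le\epsilon-\eta$.*

*One may take $\mathcal X\subset\{1/2\}$ if $|\mathcal U|=2$, and $\mathcal X\subset\{\mathbb P[\zeta>0]\}$ if $\delta_n$ is constant.*

**Lemma 4.** *For all $\sigma,\sigma'\in\Sigma$, $|J_\sigma-J_{\sigma'}|\le C\ln(2+s_\sigma+s_{\sigma'})$.*

*Proof of Theorem 1.* Let $\epsilon\notin\mathcal X$, and write
$$s=1+\sqrt n|q|,\qquad\kappa=1+se^{-2n\delta_n^2},\qquad\bar J=\sum_\sigma p_\sigma J_\sigma,\qquad h_\sigma=J_\sigma-\bar J.$$
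Since $q$ is bounded, $s\le C\sqrt n$. We must show that the remainder in (4) is $O(\kappa)$.

We first bound $h_\sigma$. In case 1 of Lemma 3, some $\sigma_0$ has $|q|f_{\sigma_0}(q)\ge\eta/|\Sigma|$. Lemma 2 then gives $d_{\sigma_0}\le C|q|$, and also $p_\sigma d_\sigma\le|q|/\eta$ for all $\sigma$. In case 2, the inequality $\mathbb P[\zeta\ge q]\ge\epsilon$ gives $\mathbb P[\zeta=0]\ge\eta$. Then some $d_{\sigma_0}$ vanishes, so $\zeta\ge0$, and $p_\sigma=0$ whenever $d_\sigma>0$.

In both cases $s_{\sigma_0}\le Cs$ and $\sum_\sigma p_\sigma s_\sigma\le Cs$. Lemma 4 gives $|J_\sigma-J_{\sigma_0}|\le C\ln(2s+s_\sigma)$, and Jensen's inequality gives $|\bar J-J_{\sigma_0}|\le C\ln(2s)$. Therefore
$$|h_\sigma|\le C\ln(2s+s_\sigma).\tag{12}$$
It suffices to show that every subsequence has a further subsequence on which the remainder is $O(\kappa)$. We may thus assume that $s\to\infty$ or that $s$ is bounded.

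*The case $s\to\infty$.* Here $q\ne0$, $\mathbb P[\zeta>q]=\epsilon$ and $\kappa=o(s)$. For a constant $A$, set
$$y^\pm_\sigma=\sqrt n\,q-h_\sigma\pm A\kappa,$$
so that $y^\pm_\sigma+J_\sigma=\sqrt n\,q+\bar J\pm A\kappa$ for every $\sigma$. We claim that
$$\mathbb P[Z\in\mathcal O_\sigma,\sqrt n\zeta>y_\sigma^\pm]=\mathbb P[Z\in\mathcal O_\sigma,\zeta>q]+\frac{f_\sigma(q)}{\sqrt n}(h_\sigma\mp A\kappa)+o(\kappa/s).\tag{13}$$
If $s_\sigma<s^2$, then $y_\sigma^\pm-\sqrt nq=o(s)$ by (12). Taylor's formula and Lemma 2 leave a remainder $O((\ln^2s+A^2\kappa^2)/s^2)$. If $s_\sigma\ge s^2$, Lemma 2 bounds the remainder by $2(|h_\sigma|+A\kappa)/s_\sigma$. Both bounds are $o(\kappa/s)$, which proves (13).

The weights $p_\sigma$ are such that $\sum_\sigma f_\sigma(q)h_\sigma=0$. Also $f(q)/\sqrt n\ge\eta/s$. Summing (13) over $\sigma$ gives
$$F(\mathbf y^-)\ge\epsilon+(A\eta-o(1))\frac\kappa s,\qquad F(\mathbf y^+)\le\epsilon-(A\eta-o(1))\frac\kappa s.$$
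For $A$ large, Theorem 2(a) applies to $\mathbf y^-$ with $t=\ln s$. This is the lower bound in (4).

For the upper bound, whenever $s_\sigma\ge s^2$ and $|y^+_\sigma|<s$, lower $y_\sigma^+$ to $-s$. By Lemma 2 this raises $F$ by at most $2|\Sigma|/s$. It does not raise $\max_\sigma(y^+_\sigma+J_\sigma)$, and it ensures $S(\mathbf y^+)\ge s/2$ for large $n$. With $t=0$, the error terms in Theorem 2(b) are at most $C\kappa/s$, where $C$ does not depend on $A$. So (b) applies for $A$ large and gives the upper bound.

*The case of bounded $s$.* There is $\eta'>0$ such that
$$\mathbb P[\sqrt n\zeta>2s]\le\epsilon-\eta',\qquad\mathbb P[\sqrt n\zeta>-2s]\ge\epsilon+\eta'.$$
In case 1 of Lemma 3, this holds because Lemma 2 gives $f(y)\ge\eta/(2|q|)$ for $|y-q|\le c|q|$. In case 2, it holds because $\mathbb P[\zeta>0]\le\epsilon-\eta$ and $\zeta\ge0$.

Pass to a subsequence on which each $s_\sigma$ is bounded or tends to infinity, and set $y_\sigma^\pm=\pm A-h_\sigma$. For bounded $s_\sigma$, (12) gives $y^+_\sigma\ge2s$ and $y_\sigma^-\le-2s$ once $A$ is large. For the other cones, moving the level from $\pm2s$ to $y_\sigma^\pm$ changes $F$ by $O(\ln s_\sigma/s_\sigma)=o(1)$. Hence eventually $F(\mathbf y^+)\le\epsilon-\eta'/2$ and $F(\mathbf y^-)\ge\epsilon+\eta'/2$. Theorem 2 with a large constant $t$ gives $n\mathsf R(n,\epsilon)=nI_{\delta_n}+\bar J+O(1)$, which is (4) in this case.

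*Proof of (2) for every $\epsilon$.* We use the Gaussian isoperimetric inequality [14]. If $\xi$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector and $\mathbb P[\xi\le a]\ge\Phi(b)$, then $\mathbb P[\xi\le a+x]\ge\Phi(b+x/\Lambda)$ for $x>0$. Applied to $\zeta$ and $-\zeta$, it gives
$$\mathbb P[\zeta>q+x]\le\epsilon-cx,\qquad\mathbb P[\zeta>q-2x]\ge\epsilon+cx\qquad(0<x\le1).$$
Take $x=A(n^{-1/2}+e^{-2n\delta_n^2})$ with $A$ large. Apply Theorem 2(a) with all levels equal to $\sqrt n(q-2x)$ and $t=\ln n$. Apply Theorem 2(b) with all levels equal to $\sqrt n(q+x)$ and $t=\alpha^{-1}\ln n$. Since $0\le J_\sigma\le C\ln n$, (2) follows. ∎

### C. Bounding the probability covered by one codeword

In this subsection and the next, $\sigma$ is fixed and dropped from the notation. In each column $v$, choose a *pivot* $(u_v,v)$ with $r(u_v,v)=r(v)$. With $L(Y)=\sum_v\lambda_{u_v}Y_v$,
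$$\langle\lambda,X\rangle=L(Y)+\sum_{(u,v)\in\mathcal F}(\lambda_u-\lambda_{u_v})\Delta(u,v).\tag{14}$$
Let $W'=\max_{(u,v)\in\mathcal F}\sqrt n|\lambda_u-\lambda_{u_v}|/r(u,v)$. The triangle inequality and $r(u_v,v)\le r(u,v)$ give
$$W-1\le W'\le2(W-1).\tag{15}$$

The next proof changes measure to the backward channel and keeps the resulting exponential weights, as Tan [7] does for lossy compression. Here every loose pair carries its own weight, and that weight may decay arbitrarily slowly.

**Lemma 5.** *For every word $v^n$ and every real $y$,*
$$\mathbb P[(U^n,v^n)\text{ is }\delta\text{-typical},\ \langle\lambda,X\rangle>y]\le Ce^{-nI_\delta-y-J}.$$

*Proof.* We may assume that every letter occurs at least $n\pi_P/2$ times in $v^n$, since otherwise the event is empty. For a typical pair,
$$\prod_iP(u_i)=e^{-\sum N\imath_\delta}\prod_iQ^*(u_i|v_i).$$
By (9), the probability is at most $e^{-nI_\delta-y}$ times
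$$\mathbb E^*\Big[e^{-|\langle\lambda,X\rangle-y|}\prod_{e\in\mathcal F}e^{-g(e)|\Delta(e)|}\Big],\tag{16}$$
where under $\mathbb E^*$ the $U_i$ are independent with laws $Q^*(\cdot|v_i)$.

Under this law the columns of $N$ are independent multinomial vectors with fixed sums. So $Y$ is fixed, and $N$ is determined by its non-pivot entries. By (10), the expectation (16) is at most
$$C\sum_N e^{-|\langle\lambda,X\rangle-y|}\prod_{e\text{ non-pivot}}a_e(N(e)),\qquad a_e(k)=\frac1{\sqrt n}\,e^{-c(k-\mathbb E^*N(e))^2/n-g(e)|k-nQ^*(e)|}.$$
Keeping only one of the two terms in the exponent, and using $g\le C$, we get
$$\sum_{k\in\mathbb Z}a_e(k)\le C\min\Big(1,\frac1{\sqrt n\,g(e)}\Big)\le\frac C{r(e)}.$$
If $W'=0$, then $W=1$, and the product of these bounds is $Ce^{-J}$.

Otherwise, let $e^*$ be a pair attaining $W'$. It is not a pivot, and we sum over $N(e^*)$ first. By (14), $\langle\lambda,X\rangle$ is affine in $N(e^*)$, with a slope of absolute value $\gamma=W'r(e^*)/\sqrt n\le C$. Since $a_{e^*}\le n^{-1/2}$, this inner sum is at most
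$$C\min\Big(\frac1{r(e^*)},\frac1{\sqrt n\,\gamma}\Big)\le\frac C{r(e^*)W},$$
whatever the other entries are. Summing over those entries bounds (16) by $Ce^{-J}$. ∎

### D. Bounding the covering probability of a random codeword

The codewords of [9] and [11] have i.i.d. letters. Here the composition of a codeword is drawn first, from a law concentrated on the compositions that serve source words with $\langle\lambda,X\rangle$ near a given level $y$. Define the widths
$$w(e)=\sqrt n/r(e),\qquad w(v)=\sqrt n/r(v),$$
which lie in $[c,\sqrt n]$. Draw a composition $(n_v)$ of $n$ with probability proportional to
$$\varphi(Y)=\exp\Big(-\sum_v\frac{|Y_v|}{w(v)}-\frac{|L(Y)-y|}{2W}\Big),\qquad Y_v=n_v-nQ^*(v).$$
Then draw a word uniformly among those of that composition. Let $\Pi_{\sigma,y}(u^n)$ be the probability that this word is $\delta$-typical with $u^n$.

The following anti-concentration bound will be used twice. It requires no lower bound on the linear form, which lets us treat small and zero dispersions together with the rest.

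**Lemma 6.** *On a Euclidean space $E$, let $\theta=\min(1,|l_1|,\dots,|l_k|)$, where $k\ge0$ and the $l_i$ are nonzero linear forms. Let $a>0$. For every linear form $\ell$ and every real $y$,*
$$\int_E\theta(z)^{-1/2}e^{-|z|-a|\ell(z)-y|}\,dz\le\frac{C(E,\theta,a)}{1+|y|}.$$

Every row has a tight pair, so some column $v_0$ has $w(v_0)=\sqrt n$. Drop its term from the sum over $v$ in $\varphi$, and use $(Y_v)_{v\ne v_0}$ as coordinates. The resulting function varies by a bounded factor on unit cubes, so its sum is at most $C$ times its integral. Substituting $z_v=Y_v/w(v)$ and applying Lemma 6 with $\theta=1$ at the level $y/W$ gives
$$\sum_Y\varphi(Y)\le C\,\frac{\prod_vw(v)}{\sqrt n}\cdot\frac W{1+|y|}.\tag{17}$$

Let $K=2|\mathcal V|^2$. Call $u^n$ *good* if $K\le|X_u|\le n\delta-K/\delta$ for all $u$. From now on, $z=X/\sqrt n$ and $\theta(z)=\min(1,\min_u|z_u|)$.

**Lemma 7.** *Let $n\ge K^2$, and let $u^n$ be good, with $X\in\mathcal O_\sigma$ and $\langle\lambda,X\rangle\le y$. Then*
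$$\Pi_{\sigma,y}(u^n)\ge c\,(1+|y|)\,e^{-nI_\delta-y-J}\;\theta(z)^{|\mathcal F|}\,e^{-C|z|^2+(y-\langle\lambda,X\rangle)/2}.$$

*Proof.* We construct many typical arrays $N$ whose row sums are the letter counts of $u^n$, and then bound the probability of each. Let
$$\mu=\min_u\min\big(|X_u|,\ n\delta-|X_u|,\ \sqrt n\big)\ge K,\qquad\beta=\frac\mu{K\sqrt n}.$$
If $|X_u|\le n\delta/2$, then $n\delta-|X_u|\ge|X_u|$. Otherwise $n\delta-|X_u|\ge2/\delta\ge\sqrt n/|z_u|$. Hence
$$\beta\ge c\,\theta(z)/(1+|z|).\tag{18}$$

Each entry $N(e)$ must lie in the interval $[nP(e)-n\delta,\ nP(e)+n\delta]$. Start from the real array $nQ^*$. By (8), the tight entries of row $u$ have total room at least $n\delta$ in the direction $\sigma_u$. Share $X_u$ among them in proportion to their room, and call the resulting array $N^0$. It has the required row sums, and each entry lies in its interval.

In each row, single out a tight pair with the most room. Its share is at least $1/|\mathcal V|$, so its entry in $N^0$ is at distance at least $\mu/|\mathcal V|$ from both ends of its interval.

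For every other pair $e$, choose an integer $N(e)$ in its interval with
$$|N(e)-N^0(e)|\le1+\beta w(e).$$
The right side is at most $\mu/|\mathcal V|^2\le n\delta$, so there are at least $\beta w(e)$ choices. The row sums then determine the singled-out entries. These are integers within $\mu/|\mathcal V|$ of $N^0$, so they remain in their intervals. Tight pairs have $w=\sqrt n$, so the number of typical arrays obtained is at least
$$\beta^{|\mathcal F|}\,n^{-|\mathcal U|/2}\prod_{e\in\mathcal F}w(e).\tag{19}$$

Each of these arrays satisfies $|\Delta(e)|\le C(1+|z|)w(e)$ for all $e$. We have $gw\le1$ and $w(u,v)\le w(v)$. Together with (14) and (15), this shows that the quantities
$$\sum_{\mathcal F}g|\Delta|,\qquad\frac{|Y_v|}{w(v)},\qquad\frac{|L(Y)-\langle\lambda,X\rangle|}W,\qquad\frac{|\Delta|}{\sqrt n}$$
are all at most $C(1+|z|)$. In particular, since $W\ge1$,
$$\varphi(Y)\ge e^{-C(1+|z|)-(y-\langle\lambda,X\rangle)/2}.\tag{20}$$

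Let $n_u$ and $n_v$ be the row and column sums of $N$. A uniform word of composition $(n_v)$ has joint counts $N$ with probability
$$\frac{\prod_un_u!\,\prod_vn_v!}{n!\,\prod_eN(e)!}\ge c\,n^{(|\mathcal U|+|\mathcal V|-|\mathcal F|-1)/2}\,e^{-nI(N/n)}.\tag{21}$$
This is Stirling's formula, as all the counts lie in $[n\pi_P/2,n]$. For $Q$ supported on $\mathcal F$,
$$I(Q)=\sum Q\,\imath_\delta+D(Q\|Q^*)-D(Q_U\|P_U)-D(Q_V\|Q_V^*).$$
We drop the last two terms and use $D(Q\|Q^*)\le\sum(Q-Q^*)^2/Q^*$ together with (9). This gives
$$nI(N/n)\le nI_\delta+\langle\lambda,X\rangle+C(1+|z|^2).\tag{22}$$

Multiply (19), (20) and (21), and divide by (17). The widths, the factor $W$ and the powers of $n$ combine to
$$\frac{\prod_e\big(w(e)/\sqrt n\big)}{W\prod_v\big(w(v)/\sqrt n\big)}=e^{-J}.$$
The lemma follows from (18) and (22). ∎

### E. Proof of Theorem 2

Let $A_\sigma=\{x\in\mathcal O_\sigma:\langle\lambda^\sigma,x\rangle>y_\sigma\}$. These sets are convex and disjoint. By (11),
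$$\Big|\sum_\sigma\mathbb P[X\in A_\sigma]-F(\mathbf y)\Big|\le C/\sqrt n.\tag{23}$$

*Part (a).* Consider a code with $\ln|\mathcal M|\le nI_\delta+\min_\sigma(y_\sigma+J_\sigma)-t$. By Lemma 5 and a union bound over its codewords, the probability that it succeeds while $X\in A_\sigma$ is at most $Ce^{-t}$. By (23), its error probability is at least $F(\mathbf y)-C(e^{-t}+n^{-1/2})$, which exceeds $\epsilon$.

*Part (b).* After enlarging $C$, the hypothesis forces $n\ge K^2$. Define the real number $m$ by
$$\ln m=nI_\delta+\max_\sigma(y_\sigma+J_\sigma)-\ln S(\mathbf y)+t.$$
Draw $\lceil m\rceil$ independent codewords. For each one, choose $\sigma$ uniformly in $\Sigma$ and use the law of Section II-D at level $y_\sigma$. A codeword is then typical with $u^n$ with probability $\Pi(u^n)=|\Sigma|^{-1}\sum_\sigma\Pi_{\sigma,y_\sigma}(u^n)$. The encoder selects a typical codeword if there is one. As in [6] and [9, Lemma 1], the average error probability is
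$$\mathbb E\big[(1-\Pi(U^n))^{\lceil m\rceil}\big]\le\mathbb E\big[e^{-m\Pi(U^n)}\big].$$
We split the last expectation over three sets of source words.

First consider the words that are not good. By (10), $\mathbb P[|X_u|<K]\le C/\sqrt n$. Hoeffding's inequality gives $\mathbb P[|X_u|>n\delta-K/\delta]\le2e^{4K-2n\delta^2}$, a bound that is trivially true when $n\delta^2\le K$. These words contribute at most $C(n^{-1/2}+e^{-2n\delta^2})$.

Second, by (23), the words with $X\in\bigcup_\sigma A_\sigma$ contribute at most $F(\mathbf y)+C/\sqrt n$.

Every remaining word satisfies the hypotheses of Lemma 7 for some $\sigma$, with $y=y_\sigma$. As in [7], we average over the fluctuating terms instead of truncating them. For $0<\alpha\le1$ and $x>0$ we have $e^{-x}\le x^{-\alpha}$. Since $1+|y_\sigma|\ge S(\mathbf y)$, Lemma 7 gives
$$e^{-m\Pi(u^n)}\le Ce^{-\alpha t}\,\theta(z)^{-\alpha|\mathcal F|}\,e^{\alpha C|z|^2-\alpha|y_\sigma-\langle\lambda^\sigma,X\rangle|/2}.$$
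By (10), each value of $X$ has probability at most $Cn^{-(|\mathcal U|-1)/2}e^{-c|z|^2}$. Fix $\alpha$ so small that $\alpha|\mathcal F|\le1/2$ and $\alpha C\le c/2$. The cone $\mathcal O_\sigma$ then contributes at most
$$Ce^{-\alpha t}\sum_{X\text{ good}}n^{-(|\mathcal U|-1)/2}\,\theta(z)^{-1/2}\,e^{-|z|-\alpha|y_\sigma-\sqrt n\langle\lambda^\sigma,z\rangle|/2}.$$
The balls of radius $1/2$ in $\mathcal H$ around the values of $X$ are disjoint. On each ball the summand varies by a bounded factor, because $|X_u|\ge2$ for good words. The sum is therefore at most $C$ times the integral of Lemma 6 over $\mathcal H$. The contribution of the cone is thus at most $Ce^{-\alpha t}/(1+|y_\sigma|)$.

Adding the three parts and using the hypothesis, we get $\mathbb E[e^{-m\Pi(U^n)}]\le\epsilon$. Some code with $\lceil m\rceil$ messages therefore has error probability at most $\epsilon$. Since $\Pi\le1$, the same inequality gives $m\ge\ln(1/\epsilon)\ge1-\epsilon$. Hence $\lceil m\rceil\le2m/(1-\epsilon)$. ∎

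## III. Explicit evaluation of the third-order term

For constant $\delta$, $r_\sigma(u,v)$ equals $1$ on tight pairs and has order $\sqrt n$ on loose pairs. Thus $r_\sigma(v)$ has order $\sqrt n$ if column $v$ has no tight pair, and equals $1$ otherwise. Likewise, $W_\sigma$ has order $\sqrt n$ if $\chi_\sigma=1$, and is bounded otherwise. Therefore $J_\sigma=\frac12j_\sigma\ln n+O(1)$, which proves (5).

The same estimate of $J_\sigma$ holds for $\delta_n\to0$ when the entries of $\imath$ are distinct within each row and within each column, because the gaps then stay bounded away from zero. Each row has one tight pair in that case. If the tight pairs occupy $k_\sigma$ columns, then
$$j_\sigma=|\mathcal F|-|\mathcal U|-|\mathcal V|+\min(k_\sigma+1,|\mathcal U|).$$

In the first example, Lemma 1 gives $Q^*(0,0)=\frac13+\delta$, $Q^*(0,1)=\frac13-\delta$ and $Q^*(1,0)=\frac13$. Writing $Z_0^\pm$ for the positive and negative parts of $Z_0$,
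$$\zeta=Z_0^+\ln\Big(1+\frac{3\delta}2\Big)+Z_0^-\ln\frac2{1+3\delta}.$$
On the cone $Z_0>0$, the only loose pair is $(0,0)$ and $W_\sigma$ is bounded. On the other cone, the only loose pair is $(0,1)$, which fills its column, and $W_\sigma$ has order $\sqrt n$. Both costs equal $\frac12\ln n+O(1)$, uniformly in $\delta$. As $\delta\to0$, the quantile $q$ has order $1$ if $\epsilon<1/2$ and order $\delta$ if $\epsilon>1/2$. Since $\mathcal X\subset\{1/2\}$, (4) gives (6).

In the second example, Lemma 1 gives
$$Q^*=P+\delta\begin{pmatrix}1&1&-1&-1\\-1&-1&1&1\end{pmatrix},\qquad\imath_\delta=\ln(8Q^*).$$
Let $Z_0\sim\mathcal N(0,1/4)$ be the coordinate of the first row. Then $\zeta=aZ_0^++bZ_0^-$, so $\mathbb P[\zeta>0]=1$ and $\mathcal X$ is empty. On the cone $Z_0>0$, the tight pairs fill the last two columns, and $j_\sigma=4-2+1=3$. On the other cone they fill the second column, and $j_\sigma=6-3+1=4$. The two densities at $q$ are proportional to $a^{-1}e^{-2q^2/a^2}$ and $b^{-1}e^{-2q^2/b^2}$. Substituting in (5) gives (7).

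## Appendix: Proof of the technical lemmas

*Proof of Lemma 1.* On the feasible set, $I(Q)=\sum Q(u,v)\ln\frac{Q(u|v)}{P(u)}$, and the gradient of this expression at $Q^*$ is $\imath_\delta$. So $Q^*$ minimizes $\sum Q\,\imath_\delta$ over that convex set. For feasible $Q$,
$$I(Q)=\sum Q\,\imath_\delta+D(Q_{U|V}\|Q^*_{U|V}\mid Q_V)\ge I_\delta+D(Q_{U|V}\|Q^*_{U|V}\mid Q_V).$$
All minimizers therefore have the same backward channel, and hence the same $\imath_\delta$.

The linear problem separates over rows. In row $u$, the vector $x=(Q^*-P)(u,\cdot)$ minimizes $\sum_v(\imath_\delta(u,v)-\lambda_u^\sigma)x_v$ subject to $|x_v|\le\delta$ and $\sum_vx_v=0$. Let $k_+,k_0,k_-$ count the entries above, equal to and below $\lambda^\sigma_u$. Since $\lambda_u^\sigma$ is a median, $|k_+-k_-|\le k_0$. Some feasible vector thus equals $-\delta\operatorname{sgn}(\imath_\delta-\lambda^\sigma_u)$ on all loose pairs. It minimizes each term separately, so every minimizer agrees with it on those pairs.

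The tight entries of $x$ then sum to $\delta(k_+-k_-)$. The left side of (8) is $\delta(k_0-\sigma_u(k_+-k_-))$. Fewer than half of the entries exceed the upper median, and fewer than half lie below the lower median. The integer in parentheses is therefore at least $1$. ∎

*Proof of Lemma 2.* Write $Z=\rho\,\omega$, where $\rho$ has the chi distribution with $d=|\mathcal U|-1$ degrees of freedom and is independent of $\omega$. Let $\psi(x)$ be $x$ times the density of $\rho$. It is a multiple of $x^de^{-x^2/2}$ for $x>0$, and we set it to zero for $x\le0$ and at $\pm\infty$. Conditioning on $\omega$ gives, for $y\ne0$,
$$|y|f_\sigma(y)=\mathbb E\Big[\mathbf 1\{\omega\in\mathcal O_\sigma\}\,\psi\Big(\frac y{\langle\lambda^\sigma,\omega\rangle}\Big)\Big].\tag{24}$$
Both $\psi(x)$ and $x\psi'(x)$ are bounded, so differentiation under the expectation gives the claims on $f_\sigma'$. On $\mathcal O_\sigma$, $\zeta$ coincides with a Gaussian variable of standard deviation $d_\sigma$. When $d_\sigma>0$, that variable has density at most $1/d_\sigma$, which gives the other two claims. ∎

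*Proof of Lemma 3.* Let $\ell_\sigma$ be the form $\langle\lambda^\sigma,\cdot\rangle$ on $\mathcal H$. We first check that $\mathbb P[\zeta>0]$ has a limit as $\delta\to0$.

The real field with exponentiation is o-minimal [15]. By the monotonicity theorem [16, Chapter 3], every bounded function of $\delta$ defined by a first-order formula in real constants, $+$, $\times$, $<$ and $\exp$ has a limit at $0^+$. By Lemma 1, $\imath_\delta$ is defined by such a formula. So is $\ell_\sigma/d_\sigma$, taken to be zero when $d_\sigma=0$. Each of these normalized forms is thus either eventually zero or convergent to a nonzero form. The event $\{\zeta>0\}$ is the union of the half-spaces where they are positive, so its probability converges.

Call the limit $\epsilon_0$. Let $\mathcal X$ consist of those numbers in $[1/2,1)$ that equal $\epsilon_0$ or the probability that $Z$ lies in some union of cones $\mathcal O_\sigma$. For constant $\delta$, let $\epsilon_0=\mathbb P[\zeta>0]$ and $\mathcal X=\{\epsilon_0\}\cap[1/2,1)$. In both cases $\epsilon_0\in\{0\}\cup[1/2,1]$. If $|\mathcal U|=2$, then $\mathcal H$ is a line and $\mathcal X\subset\{1/2\}$.

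Suppose the conclusion fails for some $\epsilon\in(0,1)$. We show that $\epsilon\in\mathcal X$. Along a subsequence, one of two things happens.

The first possibility is that $q=0$ and $\mathbb P[\zeta>0]\to\epsilon$. Then $\epsilon=\epsilon_0\in\mathcal X$.

The second is that $q\neq0$ has a constant sign and $|q|f(q)\to0$. Pass to a further subsequence on which each $\ell_\sigma/|q|$ either converges, or tends to infinity in norm with a convergent direction. Then $\zeta/|q|$ converges almost surely to a variable $\xi$ with values in $[-\infty,\infty]$. The functions $x\mapsto\psi(\pm1/x)$ are bounded and continuous on $[-\infty,\infty]$. By (24) and dominated convergence, $\xi$ almost surely takes no finite nonzero value with the sign of $q$. Passing to the limit in $\mathbb P[\zeta>q]=\epsilon$ gives
$$\epsilon=\mathbb P[\xi>0]\ \text{ if }q>0,\qquad\epsilon=\mathbb P[\xi\ge0]\ \text{ if }q<0.$$
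If $\mathbb P[\xi=0]=0$, then $\epsilon=\lim\mathbb P[\zeta>0]=\epsilon_0\in\mathcal X$.

Otherwise some $\ell_\sigma/|q|$ tends to zero, so $\xi\ge0$. Since $\epsilon<1$, we must have $q>0$ and $\epsilon=\mathbb P[\xi>0]$. Up to a null set, $\{\xi>0\}$ is the union of the cones whose form $\ell_\sigma/|q|$ does not tend to zero. Since $\epsilon>0$, such a form exists. Then $\xi>0$ on a half-space, and $\epsilon\ge1/2$. For constant $\delta$ we also have $\xi=\zeta/|q|$, so $\epsilon=\epsilon_0$. In every case $\epsilon\in\mathcal X$. ∎

*Proof of Lemma 4.* The vector $\lambda^\sigma-\lambda^{\sigma'}$ is nonnegative where $\sigma_u=1$ and nonpositive where $\sigma_u=-1$. Both signs occur in $\sigma$, so the sup norm of this vector is at most its range. The range is at most $C$ times the standard deviation under $P_U$, hence at most $C(d_\sigma+d_{\sigma'})$. Thus
$$B:=1+\sqrt n\,\|\lambda^\sigma-\lambda^{\sigma'}\|_\infty\le C(1+s_\sigma+s_{\sigma'}).$$
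The definitions give $B^{-1}\le r_{\sigma'}/r_\sigma\le B$, both for pairs and for columns. They also give $W_{\sigma'}\le1+B(W_\sigma-1)+B^2\le2B^2W_\sigma$, and the same with $\sigma$ and $\sigma'$ exchanged. By (3), $|J_\sigma-J_{\sigma'}|\le C\ln(2B)$. ∎

*Proof of Lemma 6.* In dimension zero the integral is $e^{-a|y|}$, and the claim is clear. In dimension $d\ge1$, use polar coordinates $z=\rho\,\omega$. We have $\theta(\rho\omega)\ge\min(1,\rho)\,\theta(\omega)$, and $\theta^{-1/2}$ is integrable on the unit sphere. It therefore suffices to bound
$$\int_0^\infty G(\rho)\,e^{-a|b\rho-y|}\,d\rho,\qquad G(\rho)=\rho^{d-1}\min(1,\rho)^{-1/2}e^{-\rho},$$
uniformly in $b=\ell(\omega)$. The function $G$ is integrable, which settles the case $|y|\le1$.

Let $|y|>1$. The region $|b|\rho\le|y|/2$ contributes at most $Ce^{-a|y|/2}$. On the remaining region, $b\neq0$ and $G(\rho)\le C/\rho\le2C|b|/|y|$. Since $\int e^{-a|b\rho-y|}\,d\rho\le2/(a|b|)$, that region contributes at most $4C/(a|y|)$. ∎
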